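# Exact Efficiency of the Truncated Wilcoxon Test for Two-Part Models, with a Sharp Lower Bound for Concordant Effects and Excessive Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Wilcoxon test discards zeros from each group before ranking. Wang, Chen and Li compared it with the standard test through a ratio of expected test statistics. We determine the limiting ratio of the sample sizes that the two permutation tests need as the level tends to zero, that is, the exact Bahadur efficiency. For continuous non-zero parts, the result covers any positive limiting sample fractions and every fixed alternative at which both statistics have non-zero drift. When each population has at least one half zeros and the effects on the two parts are not opposed, we prove that the efficiency is at least $(1+2\sqrt7)/9=0.699\ldots$. This constant is best possible for every allocation. If, in this range, only the proportions of zeros differ and neither population is entirely zero, the efficiency is strictly below one, although the ratio of expectations can exceed one. For $K$ groups of unequal sizes, we obtain the Pitman efficiency and, outside a countable set of drift values, the exact efficiency.

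**Keywords:** Bahadur efficiency; Large deviations; Permutation test; Truncation; Two-part model.

## 1. Introduction

Many bacterial taxa are absent from most samples of a microbiome study. Their abundances are naturally described by a two-part model, with an atom at zero and a continuous positive part. Because many taxa are screened together, each test is run at a small significance level. It is therefore useful to know how many samples a test needs at such levels.

Follmann, Fay and Proschan (2009) and Hallstrom (2010) proposed removing the zeros that two groups have in common before applying the Wilcoxon test. The former authors showed that this improves local power when the groups have the same probability of a zero. Wang, Chen and Li (2021), hereafter WCL, developed truncated tests for unequal sample sizes and for $K$ groups. Their Theorem 1 gives the limiting ratio of the expectations of the two squared standardized statistics at a fixed alternative. Their Theorem 2 does the same for $K$ groups of equal size. Wei et al. (2025) derived a two-sample Pitman efficiency that allows both parts of the model to change.

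These results do not give the relative sample sizes, at a common true level, against a fixed alternative. That comparison depends on large deviations under the null hypothesis (Bahadur, 1967). Woodworth (1970) obtained such deviations for linear rank statistics, and Kremer (1979) related the resulting efficiencies to Pitman's. The truncated statistic is not linear, since the number of zeros removed depends on the group labels.

In this paper, we adapt Woodworth's block-counting method to find the exact efficiency of truncation. For equal sample sizes, the formula of WCL is its leading term near the null hypothesis. Away from the null hypothesis, the two quantities can lie on opposite sides of one.

Our main result is a sharp lower bound in the spirit of Hodges and Lehmann (1956), but for fixed alternatives. It holds for every allocation, provided that each population has at least one half zeros and the two effects are not opposed. We also extend the efficiency comparison to $K$ groups of unequal sizes. Proofs are in the Supplementary Materials.

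## 2. Efficiency of the truncated Wilcoxon rank-sum test

### 2.1. The model and the tests

The observations are independent, and group $i$ has $N_i$ of them, with law
$$(1-\theta_i)\delta_0+\theta_iF_i, \tag{1}$$
where $F_i$ is a continuous distribution on $(0,\infty)$. Put $N=\sum N_i$. Throughout, we assume
$$N_i/N\to\lambda_i>0,\qquad \theta=\sum\lambda_i\theta_i\in(0,1),$$
and write $\rho=1-\theta$. Let $n_i$ count the non-zero observations in group $i$. Put $n=\sum n_i$, $\hat\theta=n/N$, $\hat\theta_i=n_i/N_i$ and $\hat\theta_m=\max_i\hat\theta_i$.

Rank the pooled data in increasing order, with average ranks for ties. Let $S_i$ be the rank sum of group $i$ minus $N_i(N+1)/2$. Let $s_i$ be the same centered rank sum, computed after retaining only the $\lfloor\hat\theta_mN_j\rfloor$ largest observations of each group $j$.

In this section there are two groups. Then $s_2$ is the statistic of WCL, up to its sign and an $O(N)$ term that affects none of our results. Let $P_W$ and $P_{tW}$ be the two-sided permutation $p$-values of $S_2$ and $s_2$, defined as twice the smaller tail probability, capped at one. The truncation is repeated for each permutation. When $N_1=N_2$, these are the permutation $p$-values of the squared standardized statistics of WCL.

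Fix an alternative, an allocation rule and a power $\pi\in(0,1)$. Let $N_W(\alpha)$ be the least $N_0$ such that $\Pr(P_W\le\alpha)\ge\pi$ for all $N\ge N_0$, and define $N_{tW}(\alpha)$ likewise. The exact efficiency is
$$\mathcal E=\lim_{\alpha\to0}\frac{N_W(\alpha)}{N_{tW}(\alpha)}.$$

### 2.2. Exact efficiency at a fixed alternative

Let $\Delta=\Pr(X_1<X_2)-1/2$ for independent $X_i\sim F_i$, and let $\theta_m=\max(\theta_1,\theta_2)$. The normalized drifts of the two statistics are
$$\omega_0=\frac{2\theta_1\theta_2\Delta+\theta_2-\theta_1}{\theta},\qquad 
\tau_0=\frac{2\theta_1\theta_2\Delta+\theta_m(\theta_2-\theta_1)}{\theta^2}.$$
Define
$$e(\theta)=\frac{3-3\theta+\theta^2}{4-3\theta}=\frac{3\rho+\theta^2}{1+3\rho}.$$
With $\bar\theta=(\theta_1+\theta_2)/2$, the limit in Theorem 1 of WCL is
$$\mathcal A=\frac{e(\bar\theta)}{\bar\theta^2}\Big(\frac{\theta\tau_0}{\omega_0}\Big)^2. \tag{2}$$

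To find $\mathcal E$, we describe how the groups are spread over the non-zero ranks. A *profile* is a collection $r=(r_i)$ of non-negative measurable functions on $[0,1]$ with $\sum\lambda_ir_i=1$ and $\int r_i\le1/\theta$. Put
$$a_i=\int_0^1r_i(v)\,dv,\qquad b_i=\int_0^1(2v-1)r_i(v)\,dv,\qquad a_m=\max_ia_i,$$
$$I(r)=\sum_i\lambda_i\Big\{\theta\int_0^1r_i\log r_i+(1-\theta a_i)\log\frac{1-\theta a_i}{\rho}\Big\}.$$
Here $\theta a_i$ represents the non-zero proportion in group $i$, and $r_i/a_i$ the density of its relative non-zero ranks. For two groups, set
$$x=a_2-a_1,\quad y=b_2-b_1,\quad \omega(r)=x+\theta y,\quad\tau(r)=y+a_mx.$$
For $t\ge0$, let
$$J_W(t)=\min\{I(r):\omega(r)\ge t\},\qquad J_T(t)=\min\{I(r):\tau(r)\ge t\}.$$
For $t<0$, reverse the inequalities. An empty minimum is $+\infty$.

**Theorem 1.** *Under model (1) with two groups,*
$$-N^{-1}\log P_W\to J_W(\omega_0),\qquad -N^{-1}\log P_{tW}\to J_T(\tau_0)$$
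*in probability. If $\omega_0\tau_0\neq0$, then for every power $\pi$,*
$$\mathcal E=\frac{J_T(\tau_0)}{J_W(\omega_0)}\in(0,\infty).$$
*As $\omega_0,\tau_0\to0$ through non-zero values, with $\theta$ and $(\lambda_i)$ fixed,*
$$\mathcal E=\{1+o(1)\}\,e(\theta)\,\tau_0^2/\omega_0^2.$$

When $\lambda_1=\lambda_2$, the leading term in the last display is exactly (2).

The rates can be computed by finite-dimensional optimization. Let $d(u,w)$ be the Kullback–Leibler divergence of Bernoulli$(u)$ from Bernoulli$(w)$, infinite for $u\notin[0,1]$. The least value of $I$ for given $(x,y)$ is
$$\rho\, d\Big(\lambda_2-\frac{\theta\lambda_1\lambda_2x}{\rho},\lambda_2\Big)+\theta\sup_{\xi,\eta}\Big\{\lambda_2\xi+\lambda_1\lambda_2(\xi x+\eta y)-\int_0^1\log\big(\lambda_1+\lambda_2e^{\xi+\eta(2v-1)}\big)dv\Big\}. \tag{3}$$

### 2.3. A sharp lower bound for data with excessive zeros

We compare both rates with $m(t)$, the value of $I$ at the constant profile $(1-\lambda_2t,\,1+\lambda_1t)$. The next two lemmas assume
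$$\theta\le\tfrac12,\qquad t>0,\qquad\lambda_2t\le1,\qquad\lambda_1t\le\frac{\rho}{2\theta}. \tag{4}$$

**Lemma 1.** *Under (4),* $\displaystyle J_W(t)\le\frac{3\rho+\theta^2\lambda_2t}{3\rho+\theta^2}\,m(t)$.

**Lemma 2.** *Under (4),* $\displaystyle J_T(t+\lambda_1t^2)\ge\frac{3\rho+\theta^2\lambda_2t}{1+3\rho}\,m(t)$.

The ratio of these bounds depends neither on $t$ nor on the allocation. This leads to the following theorem.

**Theorem 2.** *Under model (1) with two groups, suppose that $\theta_1,\theta_2\le1/2$, $(\theta_2-\theta_1)\Delta\ge0$ and $\omega_0\ne0$. Then*
$$\mathcal E\ \ge\ e(\theta)\ \ge\ \frac{1+2\sqrt7}{9}.$$
*For every allocation and every $\theta\in(0,1/2)$, the infimum of $\mathcal E$ over these alternatives with pooled non-zero probability $\theta$ is $e(\theta)$. The second inequality is an equality at $\theta=(4-\sqrt7)/3=0.451\ldots$.*

In this range, truncation therefore costs at most 43.1% more observations in the small-level limit. The gain is unbounded: when $\theta_1=\theta_2$ and $\Delta\to0$, Theorem 1 gives $\mathcal E\to e(\theta)/\theta^2$. We can also decide which test is better in three basic situations.

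**Corollary 1.** *For every allocation:*

*(a) If $\Delta=0$ and $0<\theta_1<\theta_2\le1/2$, then $e(\theta)\le\mathcal E<1$.*

*(b) If $\theta_1=\theta_2$ and $\Delta\ne0$, then $\mathcal E\ge1$.*

*(c) If $\theta_1=0<\theta_2$, then $\mathcal E=1$.*

In case (a), formula (2) equals $e(\bar\theta)(\theta_2/\bar\theta)^2$, which exceeds one whenever $\theta_2\ge1.5\,\theta_1$. For example, with equal sample sizes, $F_1=F_2$, $\theta_1=0.1$ and $\theta_2=0.3$, we have $\mathcal A\approx1.61$ but $0.717<\mathcal E<1$. In case (c), $\mathcal A=4e(\theta_2/2)>2.79$, although the tests are equally efficient.

## 3. Efficiency of the truncated Kruskal–Wallis test with unequal sample sizes

### 3.1. The statistics

For a fixed number $K\ge2$ of groups, define
$$T_{KW}=\frac{12\sum_iS_i^2/N_i}{N^2\hat\theta(3-3\hat\theta+\hat\theta^2)},\qquad 
T_{tKW}=\frac{12\sum_is_i^2/N_i}{N^2\hat\theta^3(4-3\hat\theta)},$$
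with both set to zero if $n=0$. The second normalization is explicit, whereas WCL approximate part of the variance by simulation when sample sizes differ. Sample-size ratios are defined as in Section 2.1, using upper-tail permutation $p$-values.

### 3.2. Exact and Pitman efficiencies

Profiles and $I$ are defined as before. Write $\|z\|^2=\sum\lambda_iz_i^2$, and put
$$z^W(r)=a-\mathbf 1+\theta b,\qquad z^T(r)=a_m(a-\mathbf 1)+b,$$
$$J_{KW}(t)=\min\{I(r):\|z^W(r)\|\ge t\},\qquad J_{tKW}(t)=\min\{I(r):\|z^T(r)\|\ge t\}.$$
With $\Delta_{ji}=\Pr(X_j<X_i)-1/2$ for independent draws from $F_j$ and $F_i$, the population values of $a$ and $b$ are
$$a_i^0=\theta_i/\theta,\qquad b_i^0=2a_i^0\sum_j\lambda_ja_j^0\Delta_{ji}. \tag{5}$$
Let $t_W$ and $t_T$ be the corresponding values of $\|z^W\|$ and $\|z^T\|$.

**Theorem 3.** *(a) Under model (1), suppose $t_W,t_T>0$. The sample-size ratio converges as $\alpha\to0$ to*
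$$J_{tKW}(t_T)/J_{KW}(t_W),$$
*provided each rate is continuous at its argument. For given $\theta$ and $(\lambda_i)$, this excludes at most countably many values of $t_W$ and $t_T$. Without the continuity condition, every limit point of the ratio is $\{1+o(1)\}e(\theta)t_T^2/t_W^2$ as $t_W,t_T\to0$ with $\theta$ and $(\lambda_i)$ fixed.*

*(b) Let the parameters in (1) depend on $N$, with $\theta_i\to\theta\in(0,1)$ and $F_i\to F$ uniformly. Compute (5) using the fractions $N_i/N$ and the pooled probability $\sum N_i\theta_i/N$. Suppose $\sqrt N(a^0-\mathbf 1)\to A$ and $\sqrt N\,b^0\to B$. Then*
$$T_{KW}\Rightarrow\chi^2_{K-1}\Big(\frac{3\theta\|A+\theta B\|^2}{3\rho+\theta^2}\Big),\qquad 
T_{tKW}\Rightarrow\chi^2_{K-1}\Big(\frac{3\theta\|A+B\|^2}{1+3\rho}\Big),$$
*where the arguments are noncentralities. If $A+\theta B\neq0$, the Pitman efficiency of the tests with chi-square critical values is*
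$$e(\theta)\,\|A+B\|^2/\|A+\theta B\|^2.$$

When $\sum\lambda_iA_iB_i\ge0$, this efficiency lies in $[e(\theta),e(\theta)/\theta^2]$, with the endpoints attained at $B=0$ and $A=0$. For $K=2$, the local comparison goes back to Follmann, Fay and Proschan (2009) and Wei et al. (2025).

## 4. Discussion

Truncation never loses exact efficiency when the two groups differ only in their non-zero abundances. For sparse data in which only the positive prevalences differ, it always loses. Theorem 2 gives the largest possible loss for sparse data with concordant effects.

The results have several limitations. Concordance cannot simply be dropped, because $\tau_0$ can vanish while $\omega_0$ does not. We have not determined whether the constant in Theorem 2 remains valid for all denser populations, nor obtained a non-local lower bound for $K\ge3$. Finally, we assume that positive values are untied, and $\mathcal E$ is a small-level limit rather than a finite-sample guarantee.

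## References

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* **38**, 303–324.

Follmann, D., Fay, M. P. and Proschan, M. (2009). Chop-lump tests for vaccine trials. *Biometrics* **65**, 885–893.

Hallstrom, A. P. (2010). A modified Wilcoxon test for non-negative distributions with a clump of zeros. *Stat. Med.* **29**, 391–400.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**, 324–335.

Kremer, E. (1979). Approximate and local Bahadur efficiency of linear rank tests in the two-sample problem. *Ann. Statist.* **7**, 1246–1255.

Wang, W., Chen, E. and Li, H. (2021). Truncated rank-based tests for two-part models with excessive zeros and applications to microbiome data. arXiv:2110.05368.

Wei, C., Nguyen, P., Zelditch, B. and Chen, J. (2025). Beyond basic A/B testing: improving statistical efficiency for business growth. arXiv:2505.08128.

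Woodworth, G. G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. *Ann. Math. Statist.* **41**, 251–283.

---

# Supplementary Materials

## A. Basic properties

We use the abbreviations
$$\beta=\theta/\rho,\qquad D=3\rho+\theta^2,\qquad Q=1+3\rho,\qquad\gamma=\theta^2/D,$$
$$\varphi(u)=(1-u)\log(1-u)+u,\qquad\kappa(u)=\varphi(u)+\varphi(-\beta u)/\beta.$$
Both functions are convex, with minimum zero at zero, and
$$\kappa'(u)=\log\frac{1+\beta u}{1-u},\qquad\kappa''(u)=\frac1{\rho(1-u)(1+\beta u)}. \tag{6}$$
If $\theta\le1/2$, then on $[0,1)$ the function $\kappa''$ is non-decreasing and $\kappa''(-u)\le\kappa''(u)$.

**Property 1.** The minima defining the rates are attained when finite. Each rate is positive away from zero, and non-decreasing and left-continuous on $(0,\infty)$. Formula (3) holds.

*Proof.* Profiles form a convex, uniformly bounded, weakly compact subset of $L^2$. On this set, $(a,b)$ is weakly continuous. The functional $I$ is bounded, convex and norm-continuous, hence weakly lower semicontinuous. It vanishes only at $r\equiv1$. The first claims follow by taking weak limits of minimizing sequences.

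For (3), put $f=\lambda_2r_2$. The part of $I$ coming from the zeros is the first term of (3), and the rest is $\theta\int d(f,\lambda_2)$. Consider the minimum of $\int d(f,\lambda_2)$ as a function of
$$\int f=\lambda_2+\lambda_1\lambda_2x,\qquad \int(2v-1)f=\lambda_1\lambda_2y.$$
It is convex and lower semicontinuous. Pointwise maximization shows that its convex conjugate is the integral in (3). The Fenchel–Moreau theorem finishes the proof. ∎

**Property 2.** We have $I(r)=\theta\sum\lambda_ic(r_i)$, where
$$c(r_i)=\int\varphi(1-r_i)+\frac{\varphi(-\beta(1-a_i))}{\beta}\ \ge\ \kappa(1-a_i)+\frac{3b_i^2}{2a_i}, \tag{7}$$
with $0/0=0$.

*Proof.* The identity follows by substitution. For $a_i>0$, put $f=r_i/a_i$. Then $c(r_i)=\kappa(1-a_i)+a_i\int f\log f$. The entropy inequality gives
$$\int f\log f\ge\frac{sb_i}{a_i}-\log\frac{\sinh s}{s}\ge\frac{sb_i}{a_i}-\frac{s^2}6.$$
Take $s=3b_i/a_i$. ∎

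**Property 3.** Let $s_i^0$ be the centered rank sum of group $i$ among the non-zero observations. For $n>0$, put $\hat a_i=\hat\theta_i/\hat\theta$ and $\hat b_i=2Ns_i^0/(N_in^2)$. Uniformly over permutations,
$$S_i=\frac{N_in}2\big(\hat a_i-1+\hat\theta\hat b_i\big),\qquad 
s_i=\frac{N_in\hat\theta}2\big\{\hat a_m(\hat a_i-1)+\hat b_i\big\}+O(N).$$

*Proof.* Adding the average ranks of the zeros gives $S_i=s_i^0+(n_iN-N_in)/2$. Apply the same identity to the truncated samples, whose sizes are $\hat\theta_mN_i+O(1)$. ∎

**Property 4.** At a fixed alternative, $(\hat\theta,\hat a,\hat b)\to(\theta,a^0,b^0)$ in probability, and $(a^0,b^0)$ comes from a profile $r^0$.

*Proof.* The convergence is the law of large numbers for proportions and Mann–Whitney statistics. Put $H=\sum\lambda_ia_i^0F_i$. Since $H$ is continuous, the mixture of the laws of $H(X_i)$ with weights $\lambda_ia_i^0$ is uniform. Take $r_i^0$ to be $a_i^0$ times the density of $H(X_i)$, or zero if $a_i^0=0$. ∎

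For two groups, $\omega(r^0)=\omega_0$ and $\tau(r^0)=\tau_0$. Writing $g=r_2-r_1$ and $\ell=x+y=\int2v\,g$, we have $r_1=1-\lambda_2g$, $r_2=1+\lambda_1g$, and
$$\omega=\theta\ell+\rho x,\qquad\tau=\ell+\lambda_1(x^+)^2-\lambda_2(x^-)^2. \tag{8}$$
Both expressions are strictly increasing in $\ell$ and in $x$.

**Property 5.** For $t>0$, the minima $J_W(t)$ and $J_T(t)$ may be restricted to $x\ge0$.

*Proof.* If a feasible profile has $x<0$, then (8) gives $\ell>0$, so $\int g^+>0$. Replace $g$ by $g^+-\varepsilon g^-$, where $\varepsilon=\int g^+/\int g^-\in(0,1)$. Now $x=0$ and $\ell$ has increased, so the new profile is feasible. Each $r_i$ has moved pointwise toward one and each $a_i$ equals one. By (7), $I$ has not increased. ∎

## B. Proof of Theorem 1

We first prove two lemmas for general $K$. Write $\Pr^*$ for probability under random permutation of the labels.

**Lemma A1.** *Let $\Psi$ be a continuous function of $(a,b)$, and put $J(t)=\min\{I:\Psi\ge t\}$. Suppose that $n/N\to\theta$, that $t_N\to t$, and that $V_N-\Psi(\hat a,\hat b)\to0$ uniformly over permutations. Then every limit point of $-N^{-1}\log\Pr^*(V_N\ge t_N)$ lies in $[J(t),J(t+)]$.*

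*Proof.* Fix $L$. Divide the ordered non-zero observations into $L$ consecutive blocks whose sizes differ by at most one. The zeros form block $0$. Let $\nu_{li}$ count the labels $i$ in block $l$. This table has probability
$$\frac{\prod_l\nu_{l\cdot}!\,\prod_iN_i!}{N!\,\prod_{l,i}\nu_{li}!}.$$
Suppose $\nu_{li}/N\to w_{li}$. Define a step profile by $r_i=Lw_{li}/(\theta\lambda_i)$ on the $l$th interval of length $1/L$. By Stirling's formula, the table probability is $\exp\{-NI(r)+o(N)\}$. For every permutation with this table, $(\hat a,\hat b)$ is within $O(1/L)+o(1)$ of the moments $(a,b)$ of $r$. Hence $|V_N-\Psi(r)|\le\eta_L+o(1)$, where $\eta_L\to0$ does not depend on $r$.

There are only polynomially many tables. Choose the most probable one compatible with $V_N\ge t_N$, and pass to a convergent subsequence. This shows that every limit point is at least $J(t-\eta_L)$. Let $L\to\infty$. The function $J$ is left-continuous by the compactness argument of Property 1, so the limit points are at least $J(t)$.

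Conversely, take a profile with $\Psi>t$ and average it over the $L$ intervals. This does not increase $I$, and for large $L$ the averaged profile has $\Psi>t+\eta_L$. It is a limit of tables with the required margins: round down $(1-\varepsilon_N)Nw_{li}$, with $\varepsilon_N\to0$ slowly enough that no margin is exceeded, and fill the remaining margins arbitrarily. Eventually all permutations with these tables satisfy $V_N\ge t_N$. Thus the limit points are at most $\inf\{I:\Psi>t\}=J(t+)$. ∎

**Lemma A2.** *As $t\downarrow0$, $J_{KW}(t)\sim3\theta t^2/(2D)$ and $J_{tKW}(t)\sim3\theta t^2/(2Q)$. For two groups, as $t\to0$,*
$$J_W(t)\sim\frac{3\lambda_1\lambda_2\theta t^2}{2D},\qquad J_T(t)\sim\frac{3\lambda_1\lambda_2\theta t^2}{2Q}.$$

*Proof.* Let $k=\theta$ for the standard test and $k=1$ for the truncated test. Choose $u$ with $\|u\|=1$ and $\sum\lambda_iu_i=0$. For small $t'$, the profile
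$$r_i=1+\frac{3t'u_i\{\rho+k(2v-1)\}}{3\rho+k^2}$$
has $a-\mathbf 1+kb=t'u$. It is therefore feasible for some $t'=t+O(t^2)$. Taylor expansion of (7) gives $I\sim3\theta t^2/\{2(3\rho+k^2)\}$.

Consequently a minimizer has $I=O(t^2)$. By (7), it satisfies $\|a-\mathbf 1\|=O(t)$ and
$$I\ge\{1+o(1)\}\frac\theta2\Big(\frac{\|a-\mathbf 1\|^2}\rho+3\|b\|^2\Big)\ge\{1+o(1)\}\frac{3\theta\|a-\mathbf 1+kb\|^2}{2(3\rho+k^2)},$$
where the last step is the Cauchy–Schwarz inequality. Feasibility gives $\|a-\mathbf 1+kb\|\ge t-O(t^2)$, which proves the matching lower bound.

For two groups, $\|z^W\|=\sqrt{\lambda_1\lambda_2}\,|\omega|$ and $\|z^T\|=\sqrt{\lambda_1\lambda_2}\,|\tau|$. Either sign can be obtained by the choice of $u$. ∎

*Proof of Theorem 1.* By Property 3, Lemma A1 applies to $2S_2/(N_1N_2\hat\theta)$ with $\Psi=\omega$, and to $2s_2/(N_1N_2\hat\theta^2)$ with $\Psi=\tau$. Put $t=\Psi(r^0)$. By Property 4 and passage to almost surely convergent subsequences, the exponent of the upper-tail $p$-value approaches $[J(t),J(t+)]$ in probability. We show that it converges to $J(t)$.

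Let $r^*$ be the profile with $r_2^*(v)=\lambda_2^{-1}\mathbf 1\{v>1-\lambda_2/\theta\}$. Since $0\le r_2\le1/\lambda_2$ and $\int r_2\le1/\theta$, this profile maximizes $x$ and is the unique maximizer of $\ell$. By (8), $\Psi$ increases strictly along the segment from any other profile to $r^*$. If $t<\Psi(r^*)$, moving a minimizer slightly along this segment shows that $J(t+)=J(t)$.

If $t=\Psi(r^*)$, then $r^0=r^*$ and $J(t)=I(r^*)$. The $p$-value is at least the probability of reproducing the observed labels at all non-zero positions, namely
$$\binom{N-n}{N_2-n_2}\Big/\binom N{N_2}.$$
Because $r_i^*$ takes only the values $0$ and $1/\lambda_i$, Stirling's formula shows that this probability has exponent $I(r^*)$. Thus the upper-tail exponent is $J(t)$ in both cases.

Interchanging the groups treats the lower tail. The tail that contains the profile $r\equiv1$ has exponent zero. This proves the two stated limits.

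Now suppose $-N^{-1}\log P\to J\in(0,\infty)$. As $\alpha\to0$, the power tends to one uniformly over $N\ge(1+\varepsilon)\log(1/\alpha)/J$. It tends to zero at $N=\lfloor(1-\varepsilon)\log(1/\alpha)/J\rfloor$. Hence
$$N(\alpha)\sim\log(1/\alpha)/J. \tag{9}$$
This gives $\mathcal E$, and Lemma A2 gives its local form. ∎

## C. Proof of Lemma 1

Put $p=\lambda_2t$, $q=\lambda_1t$ and $\sigma=1-p$, so that
$$m(t)=\theta\{\lambda_1\kappa(p)+\lambda_2\kappa(-q)\}.$$
In this section, $\mathrm E$ denotes integration over $v\in[0,1]$. Define
$$\zeta(v)=-\gamma+\frac{3\theta}{D}(2v-1).$$
Since $\theta\le1/2$, we have $|\zeta|\le1$ and $\gamma\le1/7$. The variable $\zeta$ is uniform, with mean $-\gamma$ and variance $V=\gamma(1-\gamma)/\rho$.

Take $g=t(1+\sigma\zeta)$. Then $r_1=\sigma(1-p\zeta)\ge0$, $r_2\ge1$ and $a_1\le1\le a_2\le1+q\le1/\theta$, so this is a profile. Its moments are $x=t(1-\gamma\sigma)$ and $y=t\sigma\theta/D$, which gives $\omega=t$. Since $1-\gamma\sigma=(3\rho+\theta^2p)/D$, it suffices to prove
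$$c(r_1)\le(1-\gamma\sigma)\kappa(p),\qquad c(r_2)\le(1-\gamma\sigma)\kappa(-q). \tag{10}$$
Both are equalities when $p=1$. Assume $p<1$.

*The first group.* Direct substitution gives
$$\varphi(p+p\sigma\zeta)=\varphi(p)+p\sigma\zeta\,\varphi'(p)+\sigma\varphi(p\zeta).$$
The second derivative of $\varphi(-\beta u)/\beta$ is at most $\beta$ for $u\ge0$. Using also $\sigma^2\le\sigma$, we get
$$c(r_1)\le\kappa(p)-\gamma\sigma p\kappa'(p)+\sigma\big\{\mathrm E\varphi(p\zeta)+\beta\gamma^2p^2/2\big\}. \tag{11}$$
The series $\varphi(w)=\sum_{j\ge2}w^j/\{j(j-1)\}$ gives $\varphi(w)\le w^2/2+w^3/6+w^4/3$ for $|w|\le1$. We have $\mathrm E\zeta^2+\beta\gamma^2=\gamma/\rho$ and $\mathrm E\zeta^3\le0$. Also $\mathrm E\zeta^4=\gamma^4+6\gamma^2V+\frac95V^2$, so
$$\frac\rho\gamma\,\mathrm E\zeta^4\le\gamma^3+6\gamma^2+\frac{18}5\gamma(1-\gamma)^2\le\frac{1+42+129.6}{343}<\frac9{16}.$$
The expression in braces in (11) is therefore at most $(\gamma/\rho)(p^2/2+3p^4/16)$.

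By (6), the coefficient of $u^j$ in $\rho\kappa''(u)$ is $\sum_{l=0}^j(-\beta)^l\ge0$. For $j=2$ it is at least $3/4$. Hence
$$p\kappa'(p)-\kappa(p)=\int_0^pu\kappa''(u)\,du\ge\frac1\rho\Big(\frac{p^2}2+\frac{3p^4}{16}\Big).$$
Substitution in (11) proves the first inequality of (10).

*The second group.* With $q$ fixed, $c(r_2)$ is convex in $\sigma\in[0,1]$ and equals $\kappa(-q)$ at $\sigma=0$. It is enough to treat $\sigma=1$.

Write $\varphi(w)=w^2h(w)$, where $h(w)=\int_0^1(1-s)(1-sw)^{-1}ds$ is increasing. Put $Z=1+\zeta\ge0$. Then $\mathrm EZ=1-\gamma$ and $\mathrm EZ^2/\mathrm EZ=1+\beta\gamma$. The function $z\mapsto zh(-qz)$ is concave on $[0,\infty)$. Jensen's inequality with weight $Z/\mathrm EZ$, followed by monotonicity of $h$, gives
$$\mathrm E\{Z^2h(-qZ)\}\le(1-\gamma)(1+\beta\gamma)h(-q).$$
It follows that
$$\begin{aligned}
c(r_2)/q^2&\le(1-\gamma)\big\{(1+\beta\gamma)h(-q)+\beta(1-\gamma)h(\beta q)\big\}\\
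&\le(1-\gamma)\{h(-q)+\beta h(\beta q)\}=(1-\gamma)\kappa(-q)/q^2.
\end{aligned}$$
This proves (10). ∎

## D. Proof of Lemma 2

We bound the contributions of the two groups separately. The factor $9/8$ in the first bound supplies the margin needed to combine them.

**Lemma A3.** *Let $\theta\le1/2$ and $0<p\le1$. If $\int2v\,r_1\le1-p$, then*
$$c(r_1)\ge R(p):=\frac{3\rho+\frac98\theta^2p}{Q}\,\kappa(p).$$

*Proof.* By continuity of $R$, we may assume $p<1$. Let $X$ be zero with probability $\rho$, and otherwise uniform on $(0,2)$. The quantity $\theta c(r_1)$ is the relative entropy, with respect to this law, of a law with mean $\theta\int2v\,r_1$. The entropy inequality gives
$$c(r_1)\ge\Phi(p):=\sup_{s\ge0}\big\{-s(1-p)-\theta^{-1}\log\mathrm Ee^{-sX}\big\}.$$
Let $\mathrm E_s$ denote expectation under the law tilted by $e^{-sX}$. The maximizing $s$ solves $\mathrm E_sX=\theta(1-p)$. Thus $\Phi(0)=\Phi'(0)=0$, and
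$$\Phi''(p)=\frac{\theta}{\operatorname{Var}_sX}=\frac1{(1-p)\{M-\theta(1-p)\}},\qquad M=\frac{\mathrm E_sX^2}{\mathrm E_sX}. \tag{12}$$

Put $L=\coth s-1/s$. Integration gives
$$\mathrm E_s(X\mid X>0)=1-L,\qquad M=2-\frac{2L}{s(1-L)}.$$
We use a known bound for the Langevin function $L$:
$$s(1-L^2)\le3L. \tag{13}$$
To verify it, let $G=3L-s(1-L^2)$. The identity $L'=1-L^2-2L/s$ gives $(s^2G)'=2s^3LL'\ge0$, so $G\ge0$. From (13), $M\le4/3-2L/3$.

Write the tilted probability of $X>0$ as $\theta(1-u)$. By (6) and Jensen's inequality,
$$u/\rho\le\kappa'(u)=-\log\mathrm E(e^{-sX}\mid X>0)\le s.$$
Since $1-p=(1-u)(1-L)$, inequality (13) yields $p\le L+\rho s(1-L)\le QL$. Using $\theta Q\le5/4$, we obtain
$$3\{M-\theta(1-p)\}\le Q+(3\theta-2/Q)p\le Q+\tfrac75\theta p.$$
Also $\kappa'(p)\le p\kappa''(p)$. Therefore
$$\Phi''(p)\ge\frac{3}{(1-p)(Q+\frac75\theta p)},\qquad 
R''(p)\le\frac{3(\rho+\frac98\theta^2p)}{Q(1-p)(\rho+\theta p)}.$$
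These bounds imply $\Phi''\ge R''$, because
$$\begin{aligned}
Q(\rho+\theta p)-\big(\rho+\tfrac98\theta^2p\big)\big(Q+\tfrac75\theta p\big)
&=\theta p\big\{Q(1-\tfrac98\theta)-\tfrac75(\rho+\tfrac98\theta^2p)\big\}\\
&\ge\theta p\,(1-2\theta)\big(\tfrac{13}5-\tfrac9{10}\theta\big)\ge0.
\end{aligned}$$
As $R(0)=R'(0)=0$, integrating twice finishes the proof. ∎

**Lemma A4.** *Let $\theta\le1/2$, $0\le u\le q\le1/(2\beta)$ and $j=\min(1,2q)$. Then*
$$\kappa(-u)+\tfrac32(1+2q)(q-u)^2\ge\frac{3\rho+\theta^2j}{Q}\,\kappa(-q).$$

*Proof.* Write $\kappa''(-w)=f(w)/(1-\beta^2w^2)$, where $f(w)=(1+\beta w)/\{\rho(1+w)\}$ is non-increasing. Put
$$\bar f=\int_0^12(1-s)f(sq)\,ds\le1/\rho.$$
Taylor's formula with integral remainder gives $\kappa(-u)\ge\bar fu^2/2$.

Since $\beta q\le1/2$, we have $(1-\beta^2q^2s^2)^{-1}\le1+\frac43\beta^2q^2s^2$. Under the density $2(1-s)$, the functions $f(sq)$ and $s^2$ have non-positive covariance, and $s^2$ has mean $1/6$. As $\beta^2q^2\le j/4$, it follows that
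$$\kappa(-q)\le\frac{\bar fq^2}2\Big(1+\frac29\beta^2q^2\Big)\le\frac{\bar fq^2}2\Big(1+\frac j{18}\Big).$$

The left side of the claimed inequality is at least
$$\frac{\bar f}2\big\{u^2+3\rho(1+j)(q-u)^2\big\}\ge\frac{\bar fq^2}2\cdot\frac{3\rho}Q\Big(1+\frac j{Q+3\rho j}\Big),$$
by minimization over $u$. Now $Q+3\rho j\le7-6\theta$ and $\theta^2/\rho\le\theta$. It remains to check that
$$1+\frac j{7-6\theta}\ge\Big(1+\frac j{18}\Big)\Big(1+\frac{j\theta}3\Big).$$
This holds because $j\le1$ and
$$\frac1{7-6\theta}\ge\frac{1+6\theta}{16}\ge\frac1{18}+\frac{19\theta}{54}.\qquad∎$$

*Proof of Lemma 2.* Put $p=\lambda_2t$ and $q=\lambda_1t$. By Property 5, it suffices to consider a profile with $x\ge0$ and
$$y+x+\lambda_1x^2\ge t+\lambda_1t^2.$$
If $x\ge t$, then (7) gives $I\ge m(t)$, which is more than required.

Suppose $x<t$, and put $u=\lambda_1x$. Then $x+y\ge t$, so
$$\int2v\,r_1=1-\lambda_2(x+y)\le1-p.$$
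Also $a_2=1+u$ and $b_2=\lambda_1y\ge(q-u)(1+q+u)$. Hence $b_2^2/a_2\ge(1+2q)(q-u)^2$. By (7) and Lemmas A3 and A4,
$$\frac{QI}\theta\ge\lambda_1\kappa(p)\big(3\rho+\tfrac98\theta^2p\big)+\lambda_2\kappa(-q)(3\rho+\theta^2j).$$
The lemma follows once we show
$$\lambda_2\kappa(-q)(p-j)\le\lambda_1\kappa(p)\,p/8. \tag{14}$$
This is immediate if $p\le j$. Otherwise $j=2q<p$. The properties of $\kappa''$ noted after (6) then give $\kappa(-q)/q^2\le\kappa(p)/p^2$. Since $\lambda_2q=\lambda_1p$, the left side of (14) is at most $\lambda_1\kappa(p)\,q(p-2q)/p$. Finally, $q(p-2q)\le p^2/8$. ∎

## E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Interchange the groups if necessary so that $\theta_2\ge\theta_1$ and $\Delta\ge0$. The moments $x_0,y_0$ of $r^0$ are then non-negative. Put $t=\omega_0=x_0+\theta y_0>0$.

We check (4). Clearly $\theta\le1/2$, and
$$\lambda_2t\le\lambda_2(x_0+y_0)=1-\int2v\,r_1^0\le1.$$
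Since $\lambda_1\theta_1\le\theta$, $\Delta\le1/2$ and $\theta_2\le1/2$,
$$\theta\lambda_1t=\theta_2-\theta+2\lambda_1\theta_1\theta_2\Delta\le\theta_2(1+\theta)-\theta\le\rho/2.$$
The last bound and $x_0\le t$ also give
$$\tau_0-t-\lambda_1t^2=y_0\{\rho-\theta\lambda_1(t+x_0)\}\ge0.$$
In particular, $\tau_0>0$. By Theorem 1 and Lemmas 1 and 2,
$$\mathcal E\ge\frac{J_T(t+\lambda_1t^2)}{J_W(t)}\ge\frac DQ=e(\theta)=\frac{1+Q+7/Q}9\ge\frac{1+2\sqrt7}9.$$
The final inequality is an equality at $Q=\sqrt7$, that is, at $\theta=(4-\sqrt7)/3$.

For sharpness, fix $\theta<1/2$. Take $F_1=F_2$, $\theta_1=\theta(1-\lambda_2t)$ and $\theta_2=\theta(1+\lambda_1t)$, and let $t\downarrow0$. Then $\tau_0/\omega_0\to1$, so $\mathcal E\to e(\theta)$ by Theorem 1. ∎

*Proof of Corollary 1.* (a) The lower bound is Theorem 2. Here $t=\omega_0$ satisfies (4), $\tau_0=t+\lambda_1t^2$, and $\lambda_2t=1-\theta_1/\theta<1$. Lemma 1 gives $J_W(t)<m(t)$. By Property 5 and (7), some minimizer $r$ for $J_W(t)$ therefore has $0\le x<t$. Since $y\ge(t-x)/\theta$,
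$$\tau(r)-\tau_0\ge(t-x)\{\rho/\theta-\lambda_1(t+x)\}>0.$$
For small $\varepsilon>0$, the profile $(1-\varepsilon)r+\varepsilon\mathbf 1$ still has $\tau\ge\tau_0$. Convexity gives $J_T(\tau_0)\le(1-\varepsilon)J_W(t)$.

(b) We may assume $\Delta>0$, so that $\omega_0=\theta\tau_0>0$. A minimizer for $J_T(\tau_0)$ with $x\ge0$ satisfies
$$\omega=\theta\tau+x(1-\theta a_2)\ge\omega_0.$$
Hence $J_W(\omega_0)\le J_T(\tau_0)$.

(c) Here $r^0=r^*$, the unique maximizer of both $\omega$ and $\tau$. Both rates equal $I(r^*)$. ∎

## F. Proof of Theorem 3

(a) By Property 3, the square roots of the two statistics equal $\|z^W\|+o(1)$ and $\|z^T\|+o(1)$, evaluated at $(\hat a,\hat b)$, up to factors that are constant over permutations. Apply Lemma A1 and Property 4. The argument for (9) then places every limit point of the sample-size ratio in
$$\Big[\frac{J_{tKW}(t_T)}{J_{KW}(t_W+)},\ \frac{J_{tKW}(t_T+)}{J_{KW}(t_W)}\Big].$$
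The endpoints agree at continuity points, and a monotone function has at most countably many discontinuities. Lemma A2 gives the stated local form for both endpoints.

(b) The statistic $s_i^0$ is the sum of
$$\tfrac12\operatorname{sign}(w-w')\,\mathbf 1\{w>0,\ w'>0\}$$
over observations $w$ in group $i$ and $w'$ outside it. Let $\psi(w)=\theta\{F(w)-1/2\}\mathbf 1\{w>0\}$. The two projections of this bounded kernel converge uniformly to $\psi(w)$ and $-\psi(w')$. The remainder in its Hoeffding decomposition has variance $O(N^2)$. Hence
$$\frac{s_i^0}{NN_i}=\frac{\theta^2B_i}{2\sqrt N}+\bar\psi_i-\sum_j\frac{N_j}N\bar\psi_j+o_P(N^{-1/2}),$$
where $\bar\psi_i$ is the mean of $\psi$ in group $i$ minus its expectation.

By Property 3, we obtain $S_i/(NN_i)$ by adding $(\hat\theta_i-\hat\theta)/2$. We obtain $s_i/(NN_i)$ by adding $\theta(\hat\theta_i-\hat\theta)/2+o_P(N^{-1/2})$, because $\hat\theta_m\to\theta$ and $\hat\theta_i-\hat\theta=O_P(N^{-1/2})$.

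The resulting scores are $\psi+\frac12\mathbf 1\{w>0\}$ and $\psi+\frac\theta2\mathbf 1\{w>0\}$. They are bounded, with limiting variances $\theta D/12$ and $\theta^3Q/12$. Let $G_i=Z_i/\sqrt{\lambda_i}-\sum_j\sqrt{\lambda_j}Z_j$, where the $Z_i$ are independent standard normal variables. The Lindeberg theorem gives, separately,
$$\Big(\frac{S_i}{\sqrt NN_i}\Big)_i\Rightarrow\frac\theta2(A+\theta B)+\sqrt{\frac{\theta D}{12}}\,G,\qquad
\Big(\frac{s_i}{\sqrt NN_i}\Big)_i\Rightarrow\frac{\theta^2}2(A+B)+\sqrt{\frac{\theta^3Q}{12}}\,G.$$
With respect to $\|\cdot\|$, the vector $G$ is standard normal on the $(K-1)$-dimensional space $\{z:\sum\lambda_iz_i=0\}$, which contains $A$ and $B$. Taking squared norms proves the two chi-square limits. The degrees of freedom agree, so the Pitman efficiency is the ratio of the noncentralities. ∎
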